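# Iterated-Logarithm Convergence of Sequential Simulation Budget Allocation with Tied Inferior Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal computing budget allocation (OCBA) formula of Chen, Lin, Yücesan and Chick (2000) has the optimal large deviations rate exactly when all inferior designs share one mean. We ask how their sequential algorithm performs there, and more generally whenever two inferior designs are tied. We assume independent normal outputs, a unique best design, and a fixed initial sample size $n_0$ and budget increment. The algorithm uses sample variances and tops each design up to its rounded-down share of a nominal budget. We show that with budget $T$ the probability of false selection is asymptotic to $C^*(\log\log T)^{-q(n_0-1)/2}$. Here $q+2$ is the number of designs at least as good as the best tied pair, and $C^*$ is explicit. For three or more designs with fixed variances, the worst-case error over an indifference zone has exact order $(\log\log T)^{-(n_0-1)/2}$. The budget that guarantees error $\varepsilon$ is therefore doubly exponential in $\varepsilon^{-2/(n_0-1)}$.

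**Keywords:** simulation optimization, ranking and selection, computing budget allocation, law of the iterated logarithm

## 1. Introduction

Simulation is often used to choose the best of several system designs. Ordinal optimization (Ho et al., 1992) exploits the fact that designs can be ordered long before their performances are known accurately. With equal sampling and light-tailed outputs, the probability of false selection, $P\{FS\}$, falls exponentially in the budget (Dai, 1996). Chen et al. (2000) sought a further gain from unequal sampling. They derived the OCBA formula and gave a sequential algorithm that applies it repeatedly to the current estimates.

As we recall in Section 2, the formula is exactly rate-optimal only in the *slippage configuration*, where all inferior designs have the same mean. None of the synthetic experiments of Chen et al. contains a tie. It is thus natural to ask what their algorithm does on the problems for which their formula is exactly right.

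Intuitively, two tied designs attract almost the whole budget once they are in the lead, since the formula tries to separate them. A best design with an unlucky first stage is revisited only when the difference within the pair looks about as significant as its own deficit. The squared standardized difference between tied designs reaches only the order $\log\log T$ by time $T$, while the standardized deficit has a Student tail. This suggests an error that is a power of $\log\log T$. A third tied design changes the power. It can fall behind in sample size, receive a batch, and land far ahead of the pair, which releases budget to all designs. A lasting error therefore requires this design to be frozen as well.

Several authors have examined the convergence of OCBA. Glynn and Juneja (2004) characterize the optimal static allocation. Li and Gao (2022) study the limiting allocations of two variants with known variances. The closest work is that of Wu and Zhou (2018). For $k$ designs with distinct means, they prove $P\{FS\}\ge CT^{-(k-1)(n_0-1)}$, and they restore exponential decay by letting $n_0$ grow linearly in $T$. We borrow their idea of freezing a design through a small initial sample variance. Li and Wan (2026) show that every consistent procedure tracking the rate-optimal allocation has zero error exponent for normal outputs with unknown variances. They obtain the same conclusion for known variances when inferior means tie.

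Ties have also been noticed in the bandit literature. Komiyama et al. (2022) show that a near tie between inferior arms can make the exponent of a tracking rule arbitrarily small. Jourdan et al. (2022) and Nguyen and Dam (2026) discuss the difficulty that equal means cause for top-two rules. The role of the iterated logarithm in repeated testing goes back at least to Robbins (1952), and Jamieson et al. (2014) use it to design selection procedures. For the OCBA algorithm with fixed $n_0$, we know of no earlier rate under ties and no earlier error bound that is uniform in the means.

For the normal model and the algorithm of Section 2, we will i) find $P\{FS\}$ up to a factor $1+o(1)$ for every pattern of ties among inferior designs; ii) find the exact order of the worst-case error over an indifference zone; iii) show that for $k\ge4$ and large budgets the slippage configuration is not least favorable. In the worst case, the known polynomial lower bound is thus replaced by a power of $\log\log T$, with a matching upper bound.

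Section 2 states the problem, and Section 3 derives the asymptotic formula. Section 4 treats the worst case and compares OCBA with equal allocation. Conclusions are in Section 5.

## 2. Problem Statement

There are $k\ge3$ designs. Design $i$ produces outputs with distribution $N(\mu_i,\sigma_i^2)$, $\sigma_i>0$, and all outputs are independent. We seek the smallest mean, and we label the designs so that

$$\mu_1<\mu_2\le\dots\le\mu_k .$$

Designs with equal means are listed in order of non-increasing variance.

Let $\bar J_i(m)$ and $S_i^2(m)$ be the sample mean and the unbiased sample variance of the first $m$ outputs of design $i$. Put $Y_i(m)=m(\bar J_i(m)-\mu_i)$. We regard the $Y_i/\sigma_i$ as independent standard Brownian motions observed at integer times.

When design $i$ has been simulated $N_i$ times, we call $N_i$ its *count* and write $\bar J_i$ and $S_i^2$ for its current estimates. Denote by

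- $b$ and $s$: the designs with the smallest and second smallest sample means, called the *leader* and the *runner-up*;
- $\delta_i=\bar J_i-\bar J_b$, and $g=\delta_s$.

The OCBA formula allocates in proportion to the weights

$$w_i=\frac{S_i^2}{\delta_i^2}\quad(i\ne b),\qquad w_b=S_b\Big(\sum_{i\ne b}\frac{w_i^2}{S_i^2}\Big)^{1/2},\qquad W=\sum_i w_i. \tag{1}$$

For every $i\ne b$ they satisfy

$$\frac{S_bS_i}{\delta_i^2}\le w_b\le\sum_{j\ne b}\frac{S_bw_j}{S_j}. \tag{2}$$

Suppose for a moment that the true parameters are used in (1). Glynn and Juneja (2004) show that static fractions $\alpha_i$ maximize the exponential rate exactly when $\alpha_1^2/\sigma_1^2=\sum_{i>1}\alpha_i^2/\sigma_i^2$ and the ratios $\delta_i^2/(\sigma_1^2/\alpha_1+\sigma_i^2/\alpha_i)$, $i>1$, are all equal. For $\alpha_i=w_i/W$ the first condition holds, and the $i$th ratio is $W^{-1}(1+\sigma_1^2/(w_1\delta_i^2))^{-1}$. Hence (1) is rate-optimal if and only if $\mu_2=\dots=\mu_k$.

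Fix integers $n_0\ge2$ and $\Delta\ge1$.

**The Sequential OCBA Algorithm**

*Step 0.* Take $n_0$ outputs from every design, and set $l=0$.

*Step 1.* If the counts sum to at least $T$, stop and select the leader.

*Step 2.* Set the nominal budget to $t_l=kn_0+(l+1)\Delta$, and compute (1).

*Step 3.* Raise each count from $N_i$ to $\max\{N_i,\lfloor t_lw_i/W\rfloor\}$. Increase $l$ by one and return to Step 1.

Chen et al. do not spell out the rounding or the bookkeeping of the budget. On both points we follow Wu and Zhou (2018). We wish to evaluate $P\{FS\}$, the probability that the selected design is not design 1.

We call $t_l$ the *clock* and $L=t_l/W$ the *level* of an iteration. The *target* of design $i$ is $Lw_i$. After an iteration, no count exceeds the clock, and the counts sum to more than the clock minus $k$. So for large $T$, every iteration with clock at most $T/k$ is executed, and none with clock above $2T$ is. This is all that we use about the stopping rule.

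An iteration is *quiet* if no count more than doubles. At a quiet iteration,

$$Lw_i\le 3N_i\quad\text{for all } i. \tag{3}$$

At most $k\log_2t$ iterations with clock at most $t$ fail to be quiet.

Throughout, we write

$$\nu=n_0-1,\qquad h=\log\log T,\qquad Q=e^{\sqrt h},\qquad K=Q^{42}.$$

Thus $Q$ exceeds every fixed power of $h$, while every fixed power of $Q$ is $e^{o(h)}$. An event is *negligible* if its probability is $O(h^{-r})$ for every $r$. Statements are made for large $T$, and $C$ denotes a positive constant that may change from line to line.

## 3. An Asymptotic Error Formula

When some mean is repeated, let $\mu^*$ be the smallest repeated mean, and put

$$G=\{i:\mu_i\le\mu^*\},\qquad q=|G|-2\ge1 .$$

For a tied pair $a<c$, our labeling gives $\sigma_c\le\sigma_a$. For such a pair, and for $i\in G$, define

$$\lambda_{ac}=\frac{2(\sigma_a+\sigma_c)}{\sigma_c}\ge4,\qquad 
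\gamma_i=\frac{1}{\Gamma(1+\nu/2)}\Big(\frac{n_0^2-1}{2\sigma_i^2}\Big)^{\nu/2}E\big[(\bar J_i(n_0)-\mu^*)_+^{\nu}\big].$$

We will show that $h^{q\nu/2}P\{FS\}$ converges to

$$C^*=\sum_{\substack{a<c\\ \mu_a=\mu_c=\mu^*}}\lambda_{ac}^{-q\nu/2}\prod_{i\in G\setminus\{a,c\}}\gamma_i . \tag{4}$$

When the pair is clear, we write $p_i=\sigma_i/(\sigma_a+\sigma_c)$ for $i=a,c$.

### 3.1. Preliminary Estimates

This subsection does not require a tie, and its bounds are uniform in the means.

We use two standard inequalities. The first is the chi-square Chernoff bound

$$P\{S_i^2(m)\le u\sigma_i^2\}\le(ue^{1-u})^{(m-1)/2}\qquad(0<u<1), \tag{5}$$

which also bounds the upper tail when $u>1$. The second concerns a standard Brownian motion $B$ and a piecewise linear $f$ with $f(0)=0$. The Cameron–Martin formula and the small-ball estimate give

$$P\Big\{\sup_{[0,u]}|B-f|\le r\Big\}\ge\exp\Big(-\tfrac12\int_0^u f'^2-C(1+u/r^2)\Big). \tag{6}$$

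**LEMMA 1** *Outside a negligible event, the following hold for all $i$ and $n_0\le m\le2T$.*

(R1) *$Q^{-1}\le S_i^2(m)\le Q$. If $m\ge Q$, then $|S_i^2(m)/\sigma_i^2-1|\le1/h$.*

(R2) *$|Y_i(m)|\le h\sqrt m$, also for non-integer $m$.*

(R3) *$|\bar J_i(m')-\bar J_i(m)|\le Q^{-3}/\sqrt m$ whenever $m\le m'\le(1+Q^{-8})m$.*

*Proof.* For (R1), sum (5) over $m$. For (R2), the reflection principle bounds the failure probability on each of $O(e^h)$ dyadic blocks by $Ce^{-h^2/C}$.

For (R3), cover $[1,4T]$ by $O(Q^8e^h)$ blocks $[v,(1+Q^{-8})v]$. On each block, the oscillation of $Y_i$ exceeds $hQ^{-4}\sqrt v$ with probability at most $Ce^{-h^2/C}$. If this never happens and (R2) holds, then

$$|\bar J_i(m')-\bar J_i(m)|\le\frac{|Y_i(m')-Y_i(m)|+Q^{-8}|Y_i(m)|}{m}\le\frac{4hQ^{-4}}{\sqrt m}.\qquad\blacksquare$$

We call the event of Lemma 1 the *regular event*. On it, (1) and (2) give

$$\min(w_b,w_s)\ge\frac{1}{Qg^2},\qquad W\le\frac{2kQ}{g^2}. \tag{7}$$

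In particular, the leader and the runner-up have targets at least $t/(2kQ^2)$ at clock $t$.

**LEMMA 2** *Let $\kappa$ be a sufficiently large constant, depending only on $k$ and the variances. On the regular event, consider an iteration with clock $t\le2T$ at which every design with count below $Q$ has target at most $t/Q^3$. Then $L\ge tg^2/\kappa$, and the targets of $b$ and $s$ are at least $4t/\kappa$.*

*Proof.* By (7), $b$ and $s$ have counts at least $Q$. So $\min(w_b,w_s)\ge1/(Cg^2)$ and $S_b\le C$.

For $i\ne b$, both $w_i$ and $w_i/S_i$ are at most $C/g^2$. If $N_i\ge Q$, this follows from (R1). Otherwise it follows from $w_i\le W/Q^3\le2kQ^{-2}/g^2$ and $1/S_i\le Q^{1/2}$. Now (2) gives $W\le C/g^2$, and both claims follow. ∎

By (3), Lemma 2 applies at every quiet iteration with clock $t\in[\sqrt T,2T]$. There it gives

$$t/\kappa\le N_b,N_s\le t,\qquad L\ge tg^2/\kappa. \tag{8}$$

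We fix $\kappa\ge16$ so large that, in addition, for all $i$ and $j$,

$$\kappa^3\sigma_i^2>96,\qquad\kappa^3>64\sigma_i^2/\sigma_j^2,\qquad\kappa\ge2(\sigma_i+\sigma_j)/\sigma_j .$$

Put $z_i=\kappa^{2i}$. We need two patterns in the outputs at a scale $n$. Neither refers to the algorithm.

(P1) $z_i\le Y_i(m)/\sqrt m\le2z_i$ for all $i$ and $n\le m\le nK^{2k+3}$.

(P2) $2iA\le\sqrt n\,Y_i(m)/m\le(2i+1)A$ for all $i$ and $n\le m\le2\kappa n$.

The means are nondecreasing in the label. Hence under (P2), any two designs with counts in $[n,2\kappa n]$ have sample means at least $A/\sqrt n$ apart.

**LEMMA 3** *Fix $\beta\in(0,1/3)$, and consider the scales $n=e^{3rh}\sqrt T\le T^{3/4}$, $r=1,2,\dots$. Outside a negligible event, (P1) occurs at no fewer than $e^{(1-3\beta)h}$ of these scales, and (P2) with $A=\sqrt{\beta_0h}$ occurs at one or more. Here $\beta_0>0$ depends only on $k$ and the variances.*

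*Proof.* Patterns at scales before $n$ are determined by the paths up to time $e^{-2h}n$. Condition on these paths, and suppose that they obey (R2). Then $\max_i|Y_i(n/2)|\le\sqrt n$ with probability at least $1/C$.

From such a position, all paths reach the middle halves of their bands in (P1) at time $n$ with probability at least $1/C$. Over each later doubling of time, they stay in the bands and end in the middle halves with probability at least $1/C$. So (P1) has conditional probability at least $e^{-C\sqrt h}\ge e^{-\beta h}$.

Split the $\lfloor e^h/(12h)\rfloor$ scales into groups of $\lceil e^{2\beta h}\rceil$. The probability that (R2) holds and some full group contains no occurrence is at most $e^h\exp(-e^{\beta h})$. This proves the first claim.

For (P2), apply (6) on $[n/2,2\kappa n]$, with a tube of half-width $\sqrt n$ for the increments of $Y_i$. Its center rises linearly from $0$ to $(2i+\frac12)A\sqrt n$ at time $n$ and then equals $(2i+\frac12)Am/\sqrt n$. The conditional probability of (P2) is therefore at least $e^{-C(1+A^2)}$, which exceeds $e^{-h/4}$ for small $\beta_0$. The same grouping, with $\beta=1/4$, completes the proof. ∎

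### 3.2. The Lower Bound

Fix $a<c$ with $\mu_a=\mu_c=\mu^*$. Let $F=G\setminus\{a,c\}$, and let $H$ be the set of designs outside $F$. Let $\mathcal E_{ac}$ be the event that no design of $F$ is simulated after Step 0, both $a$ and $c$ are, and $a$ or $c$ is selected. These events are disjoint for different pairs, and each implies false selection.

Whether $\mathcal E_{ac}$ occurs depends only on the outputs of $H$ and on

$$y_i=\bar J_i(n_0),\qquad v_i=hS_i^2(n_0),\qquad i\in F .$$

**LEMMA 4** *For almost every value of $(y_i)$ and of the outputs of $H$, the following holds. If the $v_i$ are held fixed with*

$$0<v_i<(n_0+1)(y_i-\mu^*)_+^2/\lambda_{ac},\qquad i\in F, \tag{9}$$

*then $\mathcal E_{ac}$ occurs for all large $T$.*

*Proof.* We use three almost sure facts.

(a) The sample means and variances in $H$ converge to the true values, and the sample variances are positive. The numbers $y_i$ and $\bar J_j(m)$, $j\in H$, differ from one another and from all true means.

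(b) For all positive integers $A$ and $\kappa'$, pattern (P2) for the designs of $H$, with $\kappa'$ in place of $\kappa$, occurs at arbitrarily large $n$. Indeed, its probability is positive and independent of $n$, and the Brownian tail $\sigma$-field is trivial.

(c) Fix $\varepsilon\in(0,1/4)$. For all large integers $t$ and all $m_i\in[(1-2\varepsilon)p_it,\,t]$, $i=a,c$,

$$t\,\big(\bar J_a(m_a)-\bar J_c(m_c)\big)^2\le2(1+4\varepsilon)(\sigma_a+\sigma_c)^2\log\log t. \tag{10}$$

To obtain (c), we use the theorem of Strassen (1964). For planar Brownian motion $B$, the functions $u\mapsto B(tu)/\sqrt{2t\log\log t}$ on $[0,1]$ are almost surely relatively compact in the uniform norm. Their limit points are the absolutely continuous $f$ with $f(0)=0$ and $\int|f'|^2\le1$. For such $f$, the Cauchy–Schwarz inequality gives

$$\Big(\frac{\sigma_af_a(u_a)}{u_a}-\frac{\sigma_cf_c(u_c)}{u_c}\Big)^2\le\frac{\sigma_a^2}{u_a}+\frac{\sigma_c^2}{u_c}.$$

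The right side is at most $(\sigma_a+\sigma_c)^2/(1-2\varepsilon)$ when $u_i\ge(1-2\varepsilon)p_i$, and (10) follows.

Fix a realization satisfying (a)–(c). In this proof, constants may depend on it. It suffices to show that every sequence $T\to\infty$ has a subsequence along which $\mathcal E_{ac}$ eventually occurs.

*A limiting run.* At a fixed iteration only finitely many count vectors are possible. While $F$ is unsampled, $S_i^2=v_i/h\to0$ for $i\in F$, so $w_i\to0$ whether or not $i$ leads. Also $W$ is bounded below, because $H$ contains a non-leader. Thus, for large $T$, no design of $F$ is sampled within any fixed number of iterations.

By a diagonal argument, pass to a subsequence along which the counts at each iteration are eventually constant. In the resulting limiting run, the count of $i$ after an iteration is at least $Lw_i-1$. Here the weights are computed with $S_j=0$ for $j\in F$.

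*All counts in $H$ diverge in the limiting run.* By (a) and (2), the weights in $H$ are bounded below. If one count in $H$ were bounded, $L$ would be bounded. Since $W\le C/g^2$, this would give $t_lg^2\le C$ for all $l$.

All sample means converge along the run. So at late iterations, $b$ and $s$ would have the same limiting sample mean, and by (a) both would lie in $H$. Their weights would then be at least $W/C$. By (3), there would be an integer $\kappa'$ such that $N_b,N_s\ge t_l/\kappa'$ at all late quiet iterations.

Take a large $n$ from (b), and a quiet iteration with clock in $[\kappa'n,2\kappa'n]$. There $t_lg^2\ge A^2$. Since $A$ is arbitrary, this is a contradiction.

*The rest of the actual run.* Fix small $\varepsilon,\zeta>0$. By the preceding step, there is an iteration $l_0$, independent of $T$, after which all sample means and standard deviations in $H$ stay within $\zeta$ of the true values. We take $l_0$ so large that $a$ and $c$ have been resampled.

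From then on, as long as $F$ is unsampled, $\{b,s\}=\{a,c\}$ and $g\le2\zeta$. All other $\delta_i$ are bounded below independently of $\zeta$. For small $\zeta$, (1) therefore gives $w_i/W\ge(1-\varepsilon)p_i$ for $i=a,c$. So (10) applies to the actual counts from some iteration $l_1$ on, again independent of $T$.

Since $W\ge S_s(S_s+S_b)/g^2$, we obtain, for small $\zeta$ and large $T$,

$$L\le(1+5\varepsilon)\lambda_{ac}h\qquad(l\ge l_1,\ t_l\le2T).$$

The same bound holds for $l_0\le l<l_1$, where $L$ is bounded independently of $T$. The target of $i\in F$ is thus at most

$$(1+5\varepsilon)\lambda_{ac}v_i/(y_i-\mu^*-\zeta)^2 .$$

By (9), this is less than $n_0+1$ for small $\varepsilon$ and $\zeta$. By induction, $F$ is never sampled, and $\mathcal E_{ac}$ occurs. ∎

The $v_i$ are independent of one another, of $(y_i)$, and of the outputs of $H$. The density of $v_i$, multiplied by $h^{\nu/2}$, converges pointwise to

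$$\Big(\frac{\nu}{2\sigma_i^2}\Big)^{\nu/2}\frac{v^{\nu/2-1}}{\Gamma(\nu/2)} .$$

Integrating this over the range (9) and averaging over $y_i$ gives $\gamma_i\lambda_{ac}^{-\nu/2}$. Lemma 4, Fatou's lemma and a sum over the pairs now yield

$$\liminf_{T\to\infty}h^{q\nu/2}P\{FS\}\ge C^*. \tag{11}$$

### 3.3. The Upper Bound

We now show that no other route to an error contributes at this order. Say that a *rescue* occurs if $L\ge Q^3$ at some iteration with clock at most $T/k$.

On the regular event, a rescue implies correct selection. Indeed, (R2) gives $\delta_i^2\le Q$, so every weight is at least $Q^{-2}$. A rescue then raises every count to at least $\lfloor Q\rfloor$. By (R2), all later sample means are within $o(1)$ of the true means.

We first examine what Step 3 does to a design with few samples. Let primes denote values after an iteration, and put $\bar J'_{-j}=\min_{i\ne j}\bar J_i'$. An iteration with clock $t\le T^{4/5}$ is a *test* of design $j$ if

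$$j\ne b,\qquad L\ge Q^{-1},\qquad N_j<N_j'\le tQ^{-20},\qquad\bar J'_{-j}\le\bar J_j-\delta_j/2 .$$

**LEMMA 5** *Outside a negligible event, either a rescue occurs or every test of every design $j$ ends with*

$$\bar J_j'>\bar J'_{-j}+Q^{-6}/\sqrt{N_j'}. \tag{12}$$

*Proof.* Suppose first that $N_j'\le(1+Q^{-8})N_j$. Then $Lw_j\le3N_j$, so on the regular event $\delta_j^2\ge Q^{-2}/(3N_j)$. By (R3),

$$\bar J_j'-\bar J'_{-j}\ge\delta_j/2-Q^{-3}/\sqrt{N_j},$$

which implies (12).

Call the other tests *large*. Each design has at most $CQ^8e^h$ of them. A large test ends in a *leap* if $\bar J_j'<\bar J'_{-j}-Q^{-6}/\sqrt{N_j'}$. It ends in a *near miss* if it is not a leap and (12) fails.

After a leap, $g^2\ge Q^8/t$. On the regular event, (7) then makes the next level at least $Q^7/(2k)$, which is a rescue. It remains to show that a near miss of $j$ with no earlier leap of $j$ is negligible.

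Condition on the past and on the new outputs of all designs other than $j$. This determines whether the iteration is a large test of $j$. If it is, $\bar J_j'$ is conditionally normal with standard deviation

$$\sigma_j\sqrt{N_j'-N_j}\,/N_j'\ \ge\ \sigma_jQ^{-4}/\sqrt{2N_j'} .$$

Let $\Phi$ be the standard normal distribution function. The conditional probabilities of a leap and of a near miss are $\Phi(u)$ and $\Phi(u+\rho)-\Phi(u)$, for some real $u$ and some $0<\rho\le CQ^{-2}$. We have $(\log\Phi)'\le Q+1$ on $[-Q,\infty)$. Treating $u\ge-Q$ and $u<-Q$ separately gives

$$\Phi(u+\rho)-\Phi(u)\le\frac CQ\,\Phi(u)+e^{-Q^2/4}.$$

Sum this over the large tests of $j$, up to and including its first leap, and take expectations. The terms $\Phi(u)$ have expected sum at most one. The probability in question is therefore at most $C/Q+CQ^8e^he^{-Q^2/4}$. ∎

Next we show that, without a rescue, the budget is repeatedly concentrated on just two designs. An iteration with clock $t$ is a *duel* between $a<c$ if these designs have a common mean $\mu$ and, with $x_i=\bar J_i-\mu$,

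$$
\begin{aligned}
&N_i\ge t/\kappa,\quad z_i\le\sqrt{N_i}\,x_i\le2z_i&&(i=a,c),\\
&N_j\le t/K,\quad x_j\ge Q^{14}/\sqrt t&&(j\ne a,c).
\end{aligned}
$$

**LEMMA 6** *Suppose that the regular event holds, no rescue occurs, and (P1) occurs at a scale $n\in[\sqrt T,T^{3/4}]$. Then there is a duel with clock in $[n,nK^{2k+3}]$.*

*Proof.* Call a design *active* once its count is at least $n$. Consider the $k+1$ clock intervals $[v,vK^2)$ with $v=nK^{2r+1}$, $0\le r\le k$. In at least one of them no iteration makes a new design active. We work in that interval.

An inactive design has target below $n+1\le2t/K$. So $b$ and $s$ are active by (7), and Lemma 2 applies at every iteration. All active counts lie in the range of (P1). Let $a<c$ be the two smallest active labels, and put $\mu=\mu_a$ and $x_i=\bar J_i-\mu$.

Active sample means are within $o(1)$ of the true means, and $g^2\le\kappa Q^3/t=o(1)$. Hence $\mu_b=\mu_s=\mu$, and so $\mu_c=\mu$. If $i<j$ are active designs of mean $\mu$ and $N_i\ge t/\kappa$, then (P1) gives

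$$0<x_i\le2z_i\sqrt{\kappa/t}\le z_j/(2\sqrt t)\le x_j/2. \tag{13}$$

Take the first quiet iteration of the interval. Its clock is at most $2v$. By (8) and (13), $b<s$ and $L\ge z_s^2/(4\kappa)$. An active design $i<s$ other than $b$ would have mean $\mu$ and $\delta_i\le2z_i/\sqrt{N_i}$. Its target would be at least $\kappa^3\sigma_i^2N_i/32>3N_i$, contrary to (3). Hence $(b,s)=(a,c)$, and $N_a,N_c\ge t/\kappa$.

Whenever $N_a,N_c\ge t/\kappa$, (13) shows that $(b,s)=(a,c)$. Lemma 2 then gives the same bound on the counts at the next iteration. So this state persists through the interval, with

$$1\le\frac{z_c^2}{4\kappa}\le L\le\frac{tg^2}{S_c^2}\le\frac{8\kappa z_c^2}{\sigma_c^2}.$$

Any other active design $j$ of mean $\mu$ has $\delta_j\ge z_j/(2\sqrt{N_j})$. Its target is at most $64\kappa^{-3}(\sigma_j/\sigma_c)^2N_j<N_j$. An active design of larger mean has a bounded target. Thus no other active design is sampled.

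At the last iteration of the interval, every $j\ne a,c$ therefore has count and target at most $2v\le t/K$. The bound on the target gives $\delta_j^2\ge K/(Qt)$, and $x_j\ge\delta_j$. This iteration is a duel. ∎

A duel gives the pair a chance to drift apart and raise the level. The level that design $j\in G$ can withstand without being sampled is measured by

$$R_j=\max_{n_0\le m\le2T}\frac{(m+1)(\bar J_j(m)-\mu^*)_+^2}{S_j^2(m)} .$$

These variables are independent, and they do not depend on the algorithm.

**LEMMA 7** *Fix $\varepsilon\in(0,1/10)$. Outside a negligible event, either a rescue occurs or there is a tied pair $a<c$ such that $R_j\ge(1-3\varepsilon)\lambda_{ac}h$ for all $j\in G\setminus\{a,c\}$.*

*Proof.* Consider a duel between $a$ and $c$ with clock $t\in[\sqrt T,e^hT^{3/4}]$, and let $n_a,n_c$ be their counts. Put

$$D=\sqrt h,\qquad\theta=\Big(\frac{2(1-\varepsilon)h}{Dt}\Big)^{1/2},\qquad\theta_a=-\sigma_a\theta,\qquad\theta_c=\sigma_c\theta,$$

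and let $m_1=tQ^{-40}$ and $m_2=tQ^{-20}$. Call the duel *successful* if the outputs, whether or not the algorithm observes them, satisfy

$$|Y_i(m)-Y_i(n_i)-\theta_i(m-n_i)|\le\sqrt t\qquad\big(i=a,c;\ n_i\le m\le(1+\varepsilon)p_iDt\big), \tag{14}$$

$$Y_j(m)<0\qquad(j\ne a,c;\ m_1\le m\le m_2). \tag{15}$$

*Some duel is successful.* Enlarge the history at iteration $l$ by revealing the first $\max(N_i,\lfloor t_l/K\rfloor)$ outputs of each design. This amounts to taking extra samples and ignoring them. So at any stopping time, the unrevealed outputs are independent of the enlarged history and have their original law.

Select the first duel with clock at least $\sqrt T$. Thereafter, select the first duel whose clock is at least $e^h$ times that of the previous selection. Since $2Dt\le e^ht/K$, the success of each selected duel is known at the next one.

Condition on the enlarged history at a selected duel, and suppose that the revealed outputs obey (R2). By (6), the probability of (14) is at least

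$$\exp\big(-\tfrac12\theta^2(1+\varepsilon)Dt-CD\big)=\exp\big(-(1-\varepsilon^2)h-C\sqrt h\big).$$

For $j\ne a,c$, exactly $\lfloor t/K\rfloor$ outputs are revealed, and $|Y_j(\lfloor t/K\rfloor)|\le\sqrt{m_1}$. So $Y_j(m_1)\le-\sqrt{m_1}$ with probability at least $1/C$. By reflection, $Y_j$ then stays negative until $m_2$ with probability at least $Q^{-10}/C$. The conditional probability of success is therefore at least $e^{-(1-\varepsilon^2/2)h}$.

Apply Lemmas 3 and 6 with $\beta=\varepsilon^2/12$. Duels that come from different scales have clocks in ratio at least $e^{2h}$. Outside a negligible event, either a rescue occurs or at least $e^{(1-\varepsilon^2/4)h}$ duels are selected in our clock range. The probability that (R2) holds and that this many selected duels all fail is at most $\exp(-e^{\varepsilon^2h/4})$.

We may thus assume that the regular event holds, that every test satisfies (12), and that some duel is successful. Fix that duel.

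*The pair stays in front.* We show by induction that at every iteration with clock $u\in[t,Dt]$,

$$u/\kappa\le N_i\le(1+\varepsilon)p_iDt\quad(i=a,c),\qquad x_j\ge\frac{Q^{14}}{2\sqrt t}\quad(j\ne a,c). \tag{16}$$

This holds at the duel. Assume it at clock $u$. The bounds on the counts and (14) give $|x_a|,|x_c|\le h/\sqrt t$, and

$$x_c-x_a\ge\Big(\frac{z_c}{\sqrt\kappa}-1-\kappa(2z_a+1)\Big)\frac{\sqrt t}{u}\ge\frac1{D\sqrt t}.$$

So $(b,s)=(a,c)$. Every other design has $\delta_j=(1+o(1))x_j\ge Q^{13}g$. By (R1), these designs contribute a vanishing fraction of $w_a$ and of $W$. Uniformly in $u$, we obtain

$$Lw_i=(1+o(1))p_iu\quad(i=a,c),\qquad L=(1+o(1))\frac{ug^2}{\sigma_c(\sigma_a+\sigma_c)}\in[Q^{-1},Q]. \tag{17}$$

Since $p_i\ge2/\kappa$, the bounds on the counts in (16) are preserved. In particular, $|x_a'|,|x_c'|\le h/\sqrt t$.

Suppose that some $j\ne a,c$ is sampled. Then $N_j'\le Lw_j\le5tQ^{-26}\le m_2$. Also $\bar J'_{-j}\le\mu+h/\sqrt t\le\bar J_j-\delta_j/2$. The iteration is thus a test of $j$, and by (12) design $j$ does not become the leader. By (16), neither does an unsampled design outside the pair. So the new leader is $a$ or $c$, and (12) gives

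$$x_j'\ge\frac{Q^{-6}}{\sqrt{N_j'}}-\frac h{\sqrt t}\ge\frac{Q^{-6}}{2\sqrt{N_j'}}>0 .$$

If $N_j'<m_1$, this is the bound required in (16). If $N_j'\ge m_1$, then (15) and $x_j'>0$ force $\mu_j>\mu$. In that case (R2) gives $x_j'\ge(\mu_j-\mu)/2$, which also suffices. The induction is complete.

*The level rises.* For $u\in[(1-\varepsilon)Dt,Dt]$ we have $n_i/N_i=o(1)$ for $i=a,c$. So (14) gives $g=(1+o(1))(\sigma_a+\sigma_c)\theta$. By (17),

$$L\ge(1+o(1))(1-\varepsilon)^2\lambda_{ac}h .$$

There are more than $m_2$ such iterations, while the count of each $j\ne a,c$ stays at most $m_2$. So at one of them $j$ is not sampled, which means $LS_j^2/\delta_j^2<N_j+1$. Finally, $\delta_j=(1+o(1))x_j$, and $0<x_j\le\bar J_j-\mu^*$ because $\mu\ge\mu^*$. Hence $R_j\ge(1-3\varepsilon)\lambda_{ac}h$. ∎

**LEMMA 8** *For $j\in G$ and fixed $x>2$, $\;P\{R_j\ge xh\}\le(\gamma_j+o(1))(xh)^{-\nu/2}$.*

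*Proof.* The chi-square density gives

$$P\{S_j^2(n_0)\le u\}\le\frac{(\nu u/2\sigma_j^2)^{\nu/2}}{\Gamma(1+\nu/2)} .$$

The sample mean and variance are independent, so the term $m=n_0$ contributes at most $\gamma_j(xh)^{-\nu/2}$.

In the other terms we may replace $\mu^*$ by $\mu_j\le\mu^*$. The normal tail bound and the chi-square moment generating function bound the contribution of term $m$ by

$$\Big(1+\frac{xhm}{m^2-1}\Big)^{-(m-1)/2}\le(1+h/m)^{-(m-1)/2}.$$

The right side decreases in $m$. It is $O(h^{-(\nu+1)/2})$ at $m=n_0+1$ and $O(h^{-(\nu+5)/2})$ at $m=n_0+5$. Its sum over $n_0<m\le h^2$ is therefore $O(h^{-(\nu+1)/2})$.

For $m>h^2$, choose $\rho>1$ with $2\rho^3<x$. By (5), outside a negligible event, $S_j^2(m)\ge\sigma_j^2/\rho$ for all such $m$. Term $m$ can then reach $xh$ only if $Y_j(m)\ge\sigma_j\sqrt{xhm}/\rho$. On a block $[v,\rho v]$, this has probability at most $e^{-xh/(2\rho^3)}$. There are $O(e^h)$ blocks, so the total is negligible. ∎

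### 3.4. The Error Formula

On the regular event, a false selection excludes a rescue. Lemma 7 and independence therefore give

$$P\{FS\}\le\sum_{\substack{a<c\\\mu_a=\mu_c}}\ \prod_{j\in G\setminus\{a,c\}}P\{R_j\ge(1-3\varepsilon)\lambda_{ac}h\}+o(h^{-q\nu/2}).$$

Lemma 8 applies because $(1-3\varepsilon)\lambda_{ac}>2$. A pair with mean above $\mu^*$ has $q+2$ factors and contributes a lower order. Letting $\varepsilon\to0$ gives $\limsup h^{q\nu/2}P\{FS\}\le C^*$. Together with (11), this proves our main result.

**THEOREM 1** *Consider $k\ge3$ designs with independent normal outputs, a unique best design, and at least one tie among the other means. For the algorithm of Section 2 with fixed $n_0\ge2$ and $\Delta\ge1$,*

$$P\{FS\}\sim C^*(\log\log T)^{-q(n_0-1)/2}\qquad(T\to\infty).$$

*Here $q+2$ is the number of designs whose mean does not exceed the smallest repeated mean, and $C^*\in(0,\infty)$ is given by (4).*

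*Remark 1.* In the slippage configuration with a common variance,

$$P\{FS\}\sim\binom{k-1}{2}\gamma_1\gamma_2^{\,k-3}\,(4\log\log T)^{-(k-2)(n_0-1)/2}.$$

Adding further tied competitors thus improves the order of convergence.

*Remark 2.* A tie at any rank is enough. Experiment 1 of Chen et al. (2000) has means $0,1,\dots,9$ and $n_0=10$. Adding an independent copy of its second-best design gives the order $(\log\log T)^{-9/2}$. Adding instead a copy of its worst design gives $(\log\log T)^{-81/2}$. In every case, $C^*$ is independent of $\Delta$ and of the designs outside $G$.

*Remark 3.* The algorithm uses at most $2T$ outputs of each design. Moving each mean by at most $\eta$ changes their joint law by at most $C\eta\sqrt T$ in total variation. The formula therefore remains valid if the ties are perturbed by $O(1/(\sqrt T\log T))$.

## 4. Worst-Case Error and Comparison with Equal Allocation

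### 4.1. The Worst Case over an Indifference Zone

Fix $k$, the variances and $d>0$. Let $\bar P(T)$ be the supremum of $P\{FS\}$ over all mean vectors in which the best mean is at least $d$ below every other. Theorem 1 applied to the means $(0,d,d,2d,3d,\dots)$, for which $q=1$, gives $\bar P(T)\ge h^{-\nu/2}/C$. We now derive an upper bound whose constants do not depend on the means.

Outside an event that is negligible uniformly in the means, the regular event holds and (P2) occurs with $A^2=\beta_0h$ at some scale $n\in[\sqrt T,T^{3/4}]$. Take a quiet iteration with clock in $[\kappa n,2\kappa n]$. By (8), the counts of $b$ and $s$ lie in the range of (P2). At this iteration, therefore,

$$L\ge\beta_0h\qquad\text{and}\qquad\bar J_b\ge\mu_1 .$$

Define

$$d_i=\max(d,\mu_i-\mu_1),\qquad M_i(m)=\max_{m\le m'\le2T}|\bar J_i(m')-\mu_i| .$$

If a design $j\ne1$ is finally selected, the counts at our iteration satisfy $M_1(N_1)+M_j(N_j)\ge d_j$. So $M_i(N_i)\ge d_i/2$ for some $i$, and $i\ne b$ by (R2). For this design, $\delta_i\le d_i+M_i(N_i)\le3M_i(N_i)$. By (3),

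$$S_i^2(N_i)\le\frac{27N_iM_i(N_i)^2}{\beta_0h}.$$

For each fixed $m$, the variable $M_i(m)$ is a function of $\bar J_i(m)$ and of later outputs. It is thus independent of $S_i^2(m)$. By (5), $P\{S_i^2(m)\le u\}\le Cu^{\nu/2}$ for all $m\ge n_0$ and $u>0$. Summing over the possible designs and counts gives

$$P\{FS\}\le Ch^{-\nu/2}\sum_i\sum_{m=n_0}^{2T}E\big[(\sqrt m\,M_i(m))^{\nu};\ M_i(m)\ge d/2\big]+o(h^{-\nu/2}).$$

Time inversion and reflection give $P\{\sqrt m\,M_i(m)\ge u\}\le2e^{-u^2/(2\sigma_i^2)}$. The terms of the series therefore decay geometrically in $m$, uniformly in $T$ and in the means. We have proved the following.

**THEOREM 2** *Consider $k\ge3$ designs with independent normal outputs and fixed positive variances. Fix $d>0$, $n_0\ge2$ and $\Delta\ge1$. For the algorithm of Section 2, there is a constant $C$ such that, for all large $T$,*

$$C^{-1}(\log\log T)^{-(n_0-1)/2}\le\bar P(T)\le C(\log\log T)^{-(n_0-1)/2}.$$

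*Remark 4.* The algorithm is thus consistent, uniformly over the indifference zone. For fixed $T$, $P\{FS\}$ is continuous in the means by Remark 3. So $\bar P(T)$ is unchanged if we allow only distinct means.

*Remark 5.* The slippage configuration has $q=k-2$. For $k\ge4$ its error is $o(\bar P(T))$, so it is not least favorable at large budgets. The worst order is attained when exactly two designs tie for second place.

### 4.2. Comparison with Equal Allocation

Let $T(\varepsilon)$ be the smallest budget beyond which $\bar P(T)\le\varepsilon$. Theorem 2 gives

$$T(\varepsilon)=\exp\exp\big(\Theta(\varepsilon^{-2/(n_0-1)})\big)\qquad(\varepsilon\to0).$$

Under equal allocation, the Bonferroni inequality bounds the error by

$$(k-1)\exp\Big(-\frac{d^2\lfloor T/k\rfloor}{4\max_i\sigma_i^2}\Big),$$

so a budget of order $\log(1/\varepsilon)$ suffices.

As an illustration, take means $(0,1,1)$, a common standard deviation of 6, and $n_0=5$. Then $\gamma_1\approx1.88$ and $\lambda_{23}=4$, so $P\{FS\}\sim C^*(\log\log T)^{-2}$ with $C^*\approx0.118$. This expression is about $0.017$ at $T=10^6$ and about $0.011$ at $T=10^{12}$. These are values of the leading term only, since Theorem 1 does not bound the relative error at a given budget. Equal allocation has error at most $2\Phi(-\sqrt{500/72})<0.009$ at $T=1500$.

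## 5. Conclusions

For normal outputs and a fixed first stage, we have found the exact asymptotic error of the sequential OCBA algorithm under every pattern of ties among inferior designs. The error is a power of $\log\log T$. This includes the slippage configuration, the only one in which the underlying formula is rate-optimal. The power counts the designs that must be frozen in the first stage for a single tied pair to absorb the budget. Over an indifference zone, the algorithm has a uniform guarantee, but the budget needed for it is doubly exponential.

The results concern the top-up rule of Step 3. We make no claim about variants that sample one design at a time or rescale each batch to exactly $\Delta$ outputs, nor about non-normal outputs. In practice, the analysis supports reserving a fixed fraction of the budget for equal sampling, as proposed by Wu and Zhou (2018) and Li and Wan (2026). This matters most when symmetry or duplication may give two designs the same mean.
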